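# RECURSIVE SEQUENTIAL MONTE CARLO FOR SYSTEMS STABLE IN A MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $H$ be a real $N\times N$ matrix, with absolute row sums at most $1-1/L$, which can be examined only by multiplying vectors by it. This paper shows that, in exact arithmetic, a sequential Monte Carlo process solves $x=a+Hx$ to relative error $\epsilon$ in the maximum norm, with probability at least $1-\delta$, using
$$2^{O(\sqrt{\log L})}\,\{\log(N/\delta)\}^{O(1)}\log(2/\epsilon)$$
such products. The remaining work is $N$ times a quantity of the same form. When $N$ is large, every deterministic process so restricted needs of the order of $L\log(1/\epsilon)$ products. The upper bound extends to matrices whose powers are bounded in an unknown weighted maximum norm, with $L$ a bound on $(I-H)^{-1}$ in that norm. The additional cost is polynomial in the bound on the powers and in the logarithm of the range of the weights.

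**1.** *Processes which use only products.* We consider the system of $N\geqslant2$ real linear equations
$$x=a+Hx. \tag{1}$$
By a *product* we mean the evaluation of $Hv$ for a vector $v$ of our choice. A *process* is a computation which learns about $H$ through products alone, each vector being allowed to depend on earlier results. The elements of $H$ are not available, nor is its transpose $H'$. A process is *Monte Carlo* if it draws random numbers, and *deterministic* otherwise.

We count separately the products and the *other operations*. The latter are exact arithmetic operations, comparisons, references to storage, and drawings of uniform or Cauchy random numbers.

Write $|U|$ for the matrix with elements $|U_{ij}|$, and read inequalities between vectors component by component. A positive vector of *weights* $w$ defines the norms
$$\|v\|_w=\max_i |v_i|/w_i,\qquad \|U\|_w=\max_i\,(|U|w)_i/w_i. \tag{2}$$
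The suffix is omitted when $w$ is the vector $\mathbf 1$ of ones. If $1\leqslant w_i\leqslant W$ for all $i$, the weighted and unweighted norms differ by a factor of at most $W$.

The simplest case of (1) is that in which
$$\|H\|\leqslant 1-1/L,\qquad L\geqslant 2. \tag{3}$$
The classical iteration $z\leftarrow a+Hz$, started at $a$, then has relative error at most $(1-1/L)^{q+1}$ after $q$ products.

More generally, we call $H$ *stable, with constants* $C\geqslant1$, $L\geqslant2$, $W\geqslant1$, if $I-H$ is non-singular and there are weights $\omega$ such that
$$1\leqslant\omega_i\leqslant W,\qquad \|H^k\|_\omega\leqslant C\quad(k=0,1,2,\ldots),\qquad \|(I-H)^{-1}\|_\omega\leqslant L. \tag{4}$$
A process is told $C$, $L$ and $W$, but not $\omega$.

Condition (3) gives (4) with $C=W=1$. Again, suppose that $|H|$ has spectral radius less than one, which is the natural domain of the Neumann–Ulam method of random walks.† Then $\omega=(I-|H|)^{-1}\mathbf 1$ satisfies $|H|\omega=\omega-\mathbf 1$, so that (4) holds with $C=1$ and $L=W=\max(2,\|\omega\|)$. Stability does not, however, require the spectral radius of $|H|$ to be less than one.

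† See Forsythe and Leibler (**9**), and Ji, Mascagni and Li (**14**).

**2.** *The cost of sequential methods.* In the third sequential method of Halton (**11**), each stage computes the residual $a+Hz-z$ by one product, and corrects $z$ by a Monte Carlo estimate of the solution of the residual equation. Halton obtained geometric convergence, but judged the method comparable in efficiency with classical iteration. We ask whether a sequential method can be essentially faster than classical iteration, given no more access to $H$.

In the later developments of the method known to us, the guaranteed work grows as a power of $L$, and transitions of the walk must be supplied as well as products.† When the elements of $H$ are listed and $|H|$ has spectral radius less than one, methods based on the sparsification of graphs do much better.‡ But these read every non-zero element, and to obtain the elements from products may take $N$ products. For general matrices, on the other hand, even Monte Carlo processes need a number of products growing as a power of the condition number.§ We know of no earlier process whose number of products under (3) is smaller than every power of $L$, apart from logarithms of $N$, even for symmetric non-negative $H$.

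Theorem 1 gives such a process for all stable matrices, at a cost polynomial in $C$ and $\log W$. Theorem 2 shows that, under (3) and for large $N$, no deterministic process improves the worst-case error of the classical iteration by more than a factor of two. The gain is therefore due to the random numbers.

The plan is as follows. We join (1) to a trivial system by a chain of about $\sqrt{\log L}$ shifted systems. Once one member of the chain can be solved, the next reduces to a short Neumann series in its resolvent. The resolvent is a full matrix known only through products, but §3 shows how to sample from all its rows at once. The weights which this requires are found in §4. Each link of the chain magnifies the error, and §5 shows that one further sequential stage restores it. Thus the cost only doubles from link to link.

† See Benzi, Evans, Hamilton, Lupo Pasini and Slattery (**4**); Sidford, Wang, Wu and Ye (**19**); and Jin, Karmarkar, Sidford and Wang (**15**, **16**). The last paper trades products against samples by means of a single shift of the kind used in §5.

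‡ See Spielman and Teng (**20**), Cohen and others (**6**), and (**1**, **13**). Recursion along a chain of systems is used in (**6**), and a chain of shifts with changing weights in (**1**).

§ See Braverman, Hazan, Simchowitz and Woodworth (**5**), and Dereziński, Epperly and Meyer (**8**).

**3.** *Russian roulette without the elements.* Russian roulette replaces a small number, without bias, either by zero or by a number of fixed modulus. If the same random number is used throughout each column, the game can be played on a matrix whose elements are never seen.†

LEMMA 1. *Let $w$ and $D$ be given, with $\|U\|_w\leqslant D$. Let $0<\zeta\leqslant1$, $0<p<1$ and $\ell=\log(9N^2/p)$. By applying $U$ to $m=O(\ell^4\zeta^{-3})$ vectors, with $O(Nm)$ other operations, we can construct a random matrix $M$ which has at most $m$ non-zero elements in each row, and is such that, for each fixed $v$,*
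$$\|(M-U)v\|_w\leqslant D\zeta\,\|v\|_w \tag{5}$$
*with probability at least $1-p$.*

*Proof.* By a diagonal similarity and a change of scale, we may take $w=\mathbf 1$, $D=1$ and $\|v\|=1$. Put $\kappa=\zeta/20$ and $\theta=\kappa^2/\ell$. Draw $\xi_1,\ldots,\xi_N$ independently and uniformly in $(0,1)$, and define
$$\phi(z,\xi)=\begin{cases}\operatorname{sgn}(z)\max(\theta,\xi|z|)&\text{if } |z|\geqslant\theta,\\ 0&\text{if }|z|<\theta.\end{cases} \tag{6}$$
Consider the $i$th row, and write $z_j=U_{ij}/\xi_j$ and $\phi_j=\phi(z_j,\xi_j)$. If $|U_{ij}|\geqslant\theta$, then $\phi_j=U_{ij}$. Otherwise $\phi_j$ equals $\theta\operatorname{sgn}U_{ij}$ with probability $|U_{ij}|/\theta$, and is zero in the remaining cases. So the $\phi_j$ are independent, with means $U_{ij}$ and variances at most $\theta|U_{ij}|$, and $|\phi_j-U_{ij}|\leqslant\theta$.

We use Bernstein's inequality in the following form. Suppose that independent variables each lie within $\theta$ of their means and have total variance at most $V$. Then their sum lies within $\sqrt{2V\ell}+\theta\ell$ of its mean, except with probability at most $2e^{-\ell}$. In particular, if the variables lie in $[0,\theta]$ and their means total at most $\mu$, their sum is at most $2\mu+2\kappa^2$, with the same exception.

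Now
$$\Pr(|z_j|\geqslant\theta)\leqslant\frac{|U_{ij}|}{\theta},\qquad
\Pr\big(\big||z_j|-\theta\big|\leqslant\kappa\theta\big)\leqslant\frac{|U_{ij}|}{\theta}\left(\frac1{1-\kappa}-\frac1{1+\kappa}\right)\leqslant\frac{3\kappa|U_{ij}|}{\theta}.$$
Also, on dividing the range of $\xi_j$ at $1/N$, we see that the mean of $\min(|z_j|,\theta)$ is at most $\theta/N+|U_{ij}|\log N$. Hence, except with probability at most $8Ne^{-\ell}$, every row satisfies
$$\Big|\sum_j(\phi_j-U_{ij})v_j\Big|\leqslant2\kappa, \tag{7}$$
$$\theta\,\#\{j:|z_j|\geqslant\theta\}\leqslant3,\qquad \theta\,\#\{j:\big||z_j|-\theta\big|\leqslant\kappa\theta\}\leqslant7\kappa, \tag{8}$$
$$\sum_j\min(|z_j|,\theta)\leqslant3\ell. \tag{9}$$
Fix $\xi_1,\ldots,\xi_N$ for which this is so.

It remains to find the large $z_j$. A *trial* assigns the column indices independently and uniformly to $B=\lceil12\ell/(\kappa\theta)\rceil$ classes. We divide each class into two parts according to a binary digit of $j-1$, doing this for each of the $\lceil\log_2N\rceil$ digits in turn. For each part, we apply $U$ to the vector which equals $1/\xi_j$ on that part and zero elsewhere. This gives the sum of the $z_j$ over the part, in every row simultaneously.

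Call the trial *good* for $(i,j)$ if the sum of $|z_k|$, over the other indices $k$ in the class of $j$, is at most $\kappa\theta$. Since $\kappa<1$, this condition is unchanged when $|z_k|$ is replaced by $\min(|z_k|,\theta)$. By (9) and Markov's inequality, it fails with probability at most $\tfrac14$. Make $T$ independent trials, where $T$ is the least odd integer exceeding $8\ell$. By Hoeffding's inequality, a majority are good for every pair $(i,j)$, except with probability at most $N^2e^{-\ell}$. Suppose that they are. Then the median $\hat z_j$ of the $T$ sums over the classes containing $j$ satisfies
$$|\hat z_j-z_j|\leqslant\kappa\theta. \tag{10}$$

In each row, each class of each trial names one *candidate* index. Each of its digits is read by choosing the part whose sum has the greater modulus, and indices exceeding $N$ are discarded. If the trial is good for $(i,j)$ and $|z_j|>\kappa\theta$, the class of $j$ names $j$.

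We compute $\hat z_j$ for candidates only. We put $M_{ij}=\phi(\hat z_j,\xi_j)$ for these, and $M_{ij}=0$ otherwise. An index which is not a candidate has $|\hat z_j|\leqslant2\kappa\theta<\theta$, so that in fact $M_{ij}=\phi(\hat z_j,\xi_j)$ for all $j$.

We now compare $M_{ij}$ with $\phi_j$, using (10). If $|z_j|<(1-\kappa)\theta$, both vanish. If $|z_j|>(1+\kappa)\theta$, they differ by at most $\kappa\theta$. In the remaining case they are not of opposite signs, and both have modulus at most $2\theta$. Thus (8) gives
$$\sum_j|M_{ij}-\phi_j|\leqslant3\kappa+14\kappa,$$
and (7) then gives $\|(M-U)v\|\leqslant19\kappa<\zeta$. The exceptional probabilities total at most $9N^2e^{-\ell}=p$.

Finally, $B=O(\ell^2\zeta^{-3})$. We have used $2TB\lceil\log_2N\rceil$ vectors, and each row has at most $TB$ candidates, each requiring a median of $T$ numbers. These are the costs asserted. ∎

We call $M$ a *sample* of $U$. It need not be near $U$ in norm, so it must be applied only to vectors independent of the random numbers from which it was made.

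† For the roulette, see Kahn (**17**). Division by uniform numbers, followed by a search for large components, is the precision sampling of Andoni, Krauthgamer and Onak (**2**). The search by classes and digits follows Cormode and Muthukrishnan (**7**). Auza and Lee (**3**) used products to extract an element from every row at once. Lemma 1 adapts these known devices.

**4.** *The choice of weights.* Lemma 1 requires weights to be given. They too can be found from products, by Indyk's method (**12**) of estimating a sum of moduli with Cauchy variables.

LEMMA 2. *Let $\mathscr F$ be a family of $f$ matrices. Suppose that $\|U\|_\omega\leqslant2C$ for all $U$ in $\mathscr F$, where $\omega$ is unknown and $1\leqslant\omega_i\leqslant W$. Put $r=\lceil\log_2W\rceil+1$, and let $0<p\leqslant\frac12$. By applying each member of $\mathscr F$ to the same $O(r\log(Nfr/p))$ vectors, with $O(Nf)$ other operations for each vector, we can find weights $w$ such that, with probability at least $1-p$,*
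$$1\leqslant w_i\leqslant2W,\qquad \|U\|_w\leqslant36C\quad\text{for all }U\text{ in }\mathscr F. \tag{11}$$

*Proof.* Let $v\geqslant0$, and apply $U$ to the vector with components $c_jv_j$, where the $c_j$ are independent standard Cauchy variables. The $i$th component of the result is distributed as $(|U|v)_i$ times a standard Cauchy variable. The modulus of such a variable is below $\frac13$ with probability less than $\frac14$, and above $3$ with the same probability.

Repeat this an odd number $T$ of times, and let $b(U,v)$ be the vector of medians of the moduli. By Hoeffding's inequality,
$$\tfrac13|U|v\leqslant b(U,v)\leqslant3|U|v\quad\text{for all }U\text{ in }\mathscr F, \tag{12}$$
except with probability at most $2Nfe^{-T/8}$. Choose $T$ so that this is at most $p/r$.

Using new random numbers at each step, and taking maxima component by component, put
$$v^{(0)}=\mathbf 1,\qquad v^{(s+1)}=\frac1{12C}\max_{U\in\mathscr F}b(U,v^{(s)})\quad(s<r),\qquad w=\sum_{s=0}^{r-1}v^{(s)}.$$
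Suppose that (12) holds at all $r$ steps. Its second inequality gives $v^{(s)}\leqslant2^{-s}\omega$, by induction. Hence $\mathbf 1\leqslant w\leqslant2\omega$ and $v^{(r)}\leqslant v^{(0)}$. Its first inequality then gives
$$|U|w\leqslant36C\sum_{s=1}^{r}v^{(s)}\leqslant36Cw,$$
as required. ∎

**5.** *The recursive sequential method.* Let $H$ satisfy (4), and write $A=I-H$. We fix the parameters
$$K=2^{\sqrt{\log_2L}},\quad \gamma=1-\frac1K,\quad D=37C,\quad \beta=\frac1{6D^2K},\quad \eta=\beta^2,\quad n=\Big\lceil K\log\frac{6D}{\beta}\Big\rceil. \tag{13}$$
The chain of systems and their resolvents are defined by
$$\lambda_j=\frac{2D}{\eta}K^{-j},\qquad A_j=\lambda_jI+A,\qquad R_j=\lambda_jA_j^{-1}=\sum_{k=0}^\infty\frac{\lambda_j}{(1+\lambda_j)^{k+1}}H^k. \tag{14}$$
The coefficients in this series are positive and have sum one. Every power of $R_j$ is therefore an average of powers of $H$, so that
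$$\|R_j^k\|_\omega\leqslant C,\qquad\|R_j^k\|\leqslant CW\qquad(k\geqslant0). \tag{15}$$
Since $\lambda_j-\lambda_{j+1}=\gamma\lambda_j$, consecutive systems are related by
$$A_{j+1}=A_j(I-\gamma R_j). \tag{16}$$

Suppose, for the present, that we know weights $w$ and can apply matrices $Q_0,\ldots,Q_{l-1}$, such that
$$\|H\|_w\leqslant D,\qquad\|Q_j\|_w\leqslant D,\qquad\|R_j^k\|_w\leqslant D,\qquad\|Q_j-R_j\|_w\leqslant\tfrac12\eta \tag{17}$$
for $j<l$ and $0\leqslant k\leqslant n$. All samples will be taken with these weights and with $\zeta=\eta/(2D)$. By Lemma 1, a sample $M$ of $Q_j$ satisfies, for each fixed $v$,
$$\|(M-R_j)v\|_w\leqslant\eta\|v\|_w \tag{18}$$
with probability at least $1-p$.

We define random linear operators $S_0,\ldots,S_l$, where $S_j$ is intended to solve equations with matrix $A_j$. Let $S_0=\lambda_0^{-1}I$. For $j<l$, take one copy of $S_j$ and $n$ samples $M_0,\ldots,M_{n-1}$ of $Q_j$, all independent, and define an operator $F$ by
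$$y_0=0,\qquad y_{k+1}=S_jb+\gamma M_ky_k\quad(0\leqslant k<n),\qquad Fb=y_n. \tag{19}$$
The vector $S_jb$ is computed only once. In view of (16), $Fb$ is a Monte Carlo estimate of the Neumann series for $A_{j+1}^{-1}b$.

The operator $S_{j+1}$ consists of two stages of Halton's method, with independent copies $F_1$ and $F_2$ of $F$:†
$$S_{j+1}b=F_1b+F_2(b-A_{j+1}F_1b). \tag{20}$$
Thus
$$I-S_{j+1}A_{j+1}=(I-F_2A_{j+1})(I-F_1A_{j+1}). \tag{21}$$

LEMMA 3. *If* (17) *holds, then for each $j\leqslant l$ and each fixed vector $e$,*
$$\|(I-S_jA_j)e\|_w\leqslant\eta\|e\|_w, \tag{22}$$
*except with probability at most $p_j=(2^{j+1}-2)np$.*

*Proof.* For $j=0$ we have $I-S_0A_0=-A/\lambda_0$, whose norm is at most $2D/\lambda_0=\eta$. Assume the result for some $j<l$, and let $\|e\|_w=1$. We follow the computation (19) with $b=A_{j+1}e$.

Put $u=(I-\gamma R_j)e$. Then $\|u\|_w\leqslant2D$, and $b=A_ju$ by (16). The inductive hypothesis, applied to the fixed vector $u$, gives
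$$S_jb=u+h,\qquad\|h\|_w\leqslant2D\eta,$$
except with probability at most $p_j$. Put $g_k=\gamma(M_k-R_j)y_k$. Since $y_k$ is independent of $M_k$, (18) gives $\|g_k\|_w\leqslant\eta\|y_k\|_w$ for all $k<n$, except with probability at most $np$. Suppose that all these inequalities hold.

As $e=u+\gamma R_je$, we have $y_{k+1}-e=\gamma R_j(y_k-e)+h+g_k$, whence
$$y_k-e=-(\gamma R_j)^ke+\sum_{s=0}^{k-1}(\gamma R_j)^{k-1-s}(h+g_s). \tag{23}$$
If $\|y_s\|_w\leqslant3D$ for all $s<k$, then (17), (23) and $\sum_{s\geqslant0}\gamma^s=K$ give
$$\|y_k-e\|_w\leqslant D\gamma^k+5D^2K\eta=D\gamma^k+\tfrac56\beta. \tag{24}$$
This implies $\|y_k\|_w\leqslant D+2\leqslant3D$. Since $y_0=0$, it follows by induction that (24) holds for all $k\leqslant n$. By (13), $D\gamma^n\leqslant\beta/6$. So, for each fixed $e$,
$$\|(I-FA_{j+1})e\|_w\leqslant\beta\|e\|_w, \tag{25}$$
except with probability at most $p_j+np$.

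Apply (25) first to $F_1$ and $e$, and then to $F_2$ and $(I-F_1A_{j+1})e$, which is independent of $F_2$. By (21), the error is multiplied by at most $\beta^2=\eta$, except with probability at most $2(p_j+np)=p_{j+1}$. ∎

We can now remove the supposition (17), by constructing each $Q_l$ from its predecessors.

THEOREM 1. *Let $H$ be stable with constants $C$, $L$, $W$. Let $0<\delta\leqslant\frac12$, and put $K=2^{\sqrt{\log_2L}}$ and $\Lambda=\log(CLNW/\delta)$. There is a Monte Carlo process which constructs a procedure for applying a linear operator $Z$ such that, with probability at least $1-\delta$,*
$$\|I-Z(I-H)\|_\omega\leqslant\tfrac12. \tag{26}$$
*Apart from factors $(C\Lambda)^{O(1)}$, in which the exponent is absolute, the construction takes $K^8$ products and $NK^{15}$ other operations, and each application of $Z$ takes $K$ products and $NK^8$ other operations.*

*When* (26) *holds, the estimates*
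$$z^{(0)}=0,\qquad z^{(s+1)}=z^{(s)}+Z(a+Hz^{(s)}-z^{(s)}) \tag{27}$$
*satisfy $\|z^{(s)}-x\|\leqslant2^{-s}W\|x\|$, for every $a$ and every $s$.*

*Proof.* Let $d$ be the least integer with $\lambda_d\leqslant1/(4L)$. Then $K^{d-1}<4L\lambda_0=288D^5K^2L$. Since $\log_2K\geqslant1$ and $\log_2L=(\log_2K)^2$, it follows that
$$2^d\leqslant8\cdot288\,D^5K. \tag{28}$$
Put
$$\sigma=\frac{\eta}{8nC^3W^4},\qquad t=1+\lceil\log_2(16nNC^3W^5)\rceil,\qquad p=\frac{\delta}{(d+1)(1+2^{d+1}Nnt)}.$$
Then $2NW\eta^t\leqslant\sigma$, and each of $d$, $t$ and $\log(1/p)$ is $O(\Lambda)$.

For $l=0,1,\ldots,d$ in turn, we shall construct a linear operator $Z_l$ for which
$$E_l=I-Z_lA_l\quad\text{satisfies}\quad\|E_l\|\leqslant\sigma, \tag{29}$$
and we shall put $Q_l=\lambda_lZ_l$. Once constructed, $Z_l$ is kept fixed, together with all the samples in it.

We first note a consequence of (29). We have $Q_l=R_l-E_lR_l$, and $\|E_lR_l\|\leqslant CW\sigma$. In the expansion of $Q_l^k$, there are $\binom ks$ terms having $s$ factors $E_lR_l$, and each also contains at most $s+1$ powers of $R_l$. So (15) gives, for $k\leqslant n$,
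$$\|Q_l^k-R_l^k\|\leqslant CW\{(1+C^2W^2\sigma)^k-1\}\leqslant2nC^3W^3\sigma=\frac\eta{4W}.$$
Hence
$$\|Q_l^k-R_l^k\|_w\leqslant\tfrac12\eta\quad(k\leqslant n)\qquad\text{for all weights with }1\leqslant w_i\leqslant2W. \tag{30}$$

Now suppose that $Z_0,\ldots,Z_{l-1}$ have been constructed and satisfy (29). In what follows we use new random numbers, and probabilities are conditional on these operators.

Let $\mathscr F$ consist of $H$ and the matrices $Q_j^k$ with $j<l$ and $1\leqslant k\leqslant n$. By (4), (15) and (30), these have $\omega$-norm at most $2C$. Except with probability at most $p$, Lemma 2 provides weights $w$ satisfying (11). Then (11) and (30) give (17).

With these weights, make $t$ independent copies $S^{(1)},\ldots,S^{(t)}$ of $S_l$, using new samples throughout. Define $Z_lb$ to be the result of the $t$ stages $z\leftarrow z+S^{(s)}(b-A_lz)$, begun at $z=0$. Then
$$E_l=(I-S^{(t)}A_l)\cdots(I-S^{(1)}A_l).$$
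Apply Lemma 3 to these factors in succession, starting from each of the $N$ coordinate vectors. Except with probability at most $Nt\,2^{l+1}np$, every column of $E_l$ has $w$-norm at most $\eta^t$. Every element of $E_l$ then has modulus at most $2W\eta^t$, and (29) follows. By the choice of $p$, all $d+1$ constructions succeed with probability at least $1-\delta$.

Take $Z=Z_d$, so that $I-ZA=E_d+Q_d$. Since $\|\lambda_dA^{-1}\|_\omega\leqslant\frac14$ and $R_d=\lambda_dA^{-1}(I+\lambda_dA^{-1})^{-1}$, we have $\|R_d\|_\omega\leqslant\frac13$. By (29) and (30),
$$\|I-ZA\|_\omega\leqslant W\sigma+\tfrac12\eta+\tfrac13\leqslant\tfrac12,$$
which is (26). The assertion about (27) follows from $x-z^{(s)}=(I-ZA)^sx$.

It remains to count the operations. The number $m$ of Lemma 1 is $K^6(C\Lambda)^{O(1)}$, and $n=O(K\Lambda)$. By (19) and (20), an application of $S_l$ uses $2^l-1$ products. For each $j<l$, it also applies $2^{l-j}n$ stored samples of $Q_j$, once each, and these require no products. So an application of $Z_l$ or $Q_l$ takes
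$$t2^l\ \text{ products}\quad\text{and}\quad O(t2^lnmN)\ \text{ other operations} \tag{31}$$
at most.

To construct $Z_l$, we make $t2^{l-j}n$ samples of $Q_j$ for each $j<l$, and each sample needs $m$ applications of $Q_j$. By (31), the factors $2^{-j}$ and $2^j$ cancel. The samples therefore cost at most $lt^22^lnm$ products and $O(lt^22^ln^2m^2N)$ other operations.

Lemma 2 uses $\Lambda^{O(1)}$ vectors. For each of these it needs one product, $n$ applications of each $Q_j$, and $O(N(1+ln))$ further operations. Summing over $l\leqslant d$, and using (28), we obtain the stated bounds. ∎

Under (3), we take $C=W=1$ and $s=\lceil\log_2(1/\epsilon)\rceil$. This gives the bound stated in the Abstract. For every fixed $\alpha>0$, its dependence on $L$ is $O(L^\alpha)$.

† The pattern of two recursive calls is that of the W-cycle in multigrid methods; see Hackbusch (**10**). Here there is no grid, and every system in the chain has $N$ unknowns.

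**6.** *Deterministic processes.* We now show that the random numbers cannot be dispensed with, even if products with $H'$ are also supplied.†

THEOREM 2. *Let $L\geqslant2$ and $N\geqslant2(q+2)(q+1)^2$. Consider any deterministic process which chooses $q$ vectors $v$, receives both $Hv$ and $H'v$ for each, and then gives an estimate $z$. There are a vector $a$ and a non-negative matrix $H$, with all row and column sums at most $1-1/L$, for which*
$$\|z-x\|\geqslant\tfrac12(1-1/L)^{q+1}\|x\|>0. \tag{32}$$

*Proof.* Put $g=1-1/L$ and $b=2(q+1)^2$. Take disjoint blocks of $b$ indices, numbered $0,1,\ldots,q+1$. The only non-zero blocks of $H$ will be
$$H_{k,k-1}=\frac gb\,(\mathbf 1\mathbf 1'+s_ks_{k-1}')\qquad(1\leqslant k\leqslant q+1), \tag{33}$$
where each $s_k$ lies in $[-1,1]^b$ and has sum zero. Any such $H$ is non-negative and has the required row and column sums. Let $s_0$ have equal numbers of components $+1$ and $-1$, and let $a$ equal $s_0$ on block $0$ and zero elsewhere.

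When the process has chosen its $k$th vector $v_k$, consider the points of $[-1,1]^b$ orthogonal to $\mathbf 1$ and to the restrictions of $v_1,\ldots,v_k$ to block $k$. Let $s_k$ be a vertex of this polytope. We answer as though $s_{k+1},\ldots,s_{q+1}$ were zero. At the end we choose $s_{q+1}$ in the same way, using the restrictions of all $q$ vectors to block $q+1$. At most $q+1$ equations are imposed on any $s_k$, so at least $b-q-1$ of its components are $\pm1$.

The answers are correct for the matrix finally obtained. Indeed, if $i>k$, both $s_{i-1}$ and $s_i$ are orthogonal to the corresponding restrictions of $v_k$. The term $s_is_{i-1}'$ therefore contributes nothing to $Hv_k$ or to $H'v_k$. For the same reason the answers remain correct if $s_{q+1}$ is replaced by $-s_{q+1}$. Thus the process gives the same estimate $z$ for these two matrices.

By (33), the restriction of $x$ to block $k$ is
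$$g^k\Big(\prod_{i=0}^{k-1}\frac{s_i's_i}{b}\Big)s_k,$$
and $x$ vanishes outside the blocks. Hence $\|x\|=1$ for both matrices. For $k=q+1$ the product is at least $1-q(q+1)/b\geqslant\frac12$, and $\|s_{q+1}\|=1$. The two solutions are therefore at least $g^{q+1}$ apart, and one of them satisfies (32). ∎

For instance, let $L$ be an integer and $N=2(L+1)L^2$. To obtain relative error $\frac1{10}$ for all systems satisfying (3), a deterministic process needs at least $L$ products. The process of Theorem 1 succeeds with probability at least $1-1/N$, using $2^{O(\sqrt{\log L})}$ products.

† The choice of the matrix in response to the process follows the classical lower bounds in the Euclidean norm; see Nemirovsky (**18**). The vertices of the cube serve here to keep the matrix non-negative.

**7.** *Consequences and limitations.* We end with four observations.

(i) Suppose that a product takes $\mathscr T$ operations, that $H$ is stable with $C$ bounded, and that $L$, $W$, $1/\epsilon$ and $1/\delta$ are bounded by a power of $N$. Theorem 1 then solves (1) in $(\mathscr T+N)N^{o(1)}$ operations. For such matrices, any fast exact method of multiplication yields an almost equally fast method of solution.

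For example, if a matrix of this kind is a convolution multiplied on both sides by diagonal matrices, it may have $N^2$ non-zero elements, yet the fast Fourier transform gives a solution in $N^{1+o(1)}$ operations. For sparse matrices satisfying (3), we recover an almost linear bound of the kind proved in (**6**), without spectral sparsification or stationary distributions. For that case, the methods of (**1**, **13**) are faster than ours.

(ii) The freedom to use unknown weights lets us accelerate the power method. Let $P$ be a stochastic matrix, accessible only through the evolution $v\mapsto P'v$. Suppose that we know an integer $\tau$ such that $(P')^\tau$ at least halves the $\ell^1$ norm of every vector with sum zero. Then, for $\epsilon<1$, the stationary distribution can be found to within $\epsilon$ in $\ell^1$, with probability at least $1-\delta$, using
$$2^{O(\sqrt{\log(2\tau)})}\{\log(N/(\epsilon\delta))\}^{O(1)} \tag{34}$$
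products.

To see this, put $\lambda=1/(4\tau)$, $H=P'/(1+\lambda)$ and $\omega=\sum_{k\geqslant0}(1+\frac12\lambda)^{-k}(P')^k\mathbf 1$. The components of $\omega$ are at least one and have sum $N(1+8\tau)$, and $P'\omega\leqslant(1+\frac12\lambda)\omega$. So (4) holds with $C=1$, $L=10\tau$ and $W=9N\tau$.

The matrix $R=\lambda(1+\lambda)^{-1}(I-H)^{-1}$ is an average of powers of $P'$, in which exponents below $\tau$ have total weight at most $\frac14$. It therefore contracts vectors with sum zero by a factor $\frac58$ in $\ell^1$. Hence $s=O(\log(2/\epsilon))$ applications of $R$ bring any distribution within $\frac12\epsilon$ of the stationary one. Finally, $O(\log(N\tau/\epsilon))$ stages of (27) reproduce $R$ to within $\epsilon/(4s)$ in the $\ell^1$ operator norm. The further error is at most $(1+\epsilon/(4s))^s-1\leqslant\frac12\epsilon$.

(iii) Stability cannot be replaced by a condition on the eigenvalues. It is shown in (**5**) that a Monte Carlo process needs a number of products proportional to $N$ to solve all positive definite systems of polynomially bounded condition number to polynomially small error. After scaling, such systems satisfy (4) with $C=\sqrt N$, $W=1$, and $L$ polynomial in $N$. Some positive power of $C$ must therefore appear in Theorem 1.

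(iv) The results are asymptotic. We have not tried to reduce the exponents, and the factor $K^8$ falls below $L$ only when $L>2^{64}$. Round-off errors have not been analysed, and no numerical trials are reported. We do not know whether the factor $2^{O(\sqrt{\log L})}$ can be replaced by a power of $\log L$.
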